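\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{propn}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The inexact projected gradient method for quasiconvex vector optimization without scalarization compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The inexact projected gradient method for vector optimization accepts any direction that solves its subproblem up to a fixed relative error. For $K$--quasiconvex $\CC^1$ objectives, Bello Cruz, Bento, Bouza Allende and Costa proved full convergence when, in addition, each direction solves some scalarized subproblem exactly. We determine how much of this requirement is needed. Their theorem survives nonincreasing relative errors $\sigma_k$ in the scalarized subproblems if and only if $\sum_k\sigma_k^{3/4}/\sqrt{k+1}<\infty$. The requirement can be dropped altogether, and the iterates then have finite length, if at some accumulation point no extreme component of the objective has zero gradient, or the Jacobian is locally Lipschitz. In the last statement no weaker modulus of continuity suffices.
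\end{abstract}

\noindent{\bf Keywords:} Projected gradient method; Vector optimization; $K$--quasiconvexity; Relative errors; Finite length.

\medskip

\noindent{\bf Mathematics Subject Classification:} 90C26; 90C29; 65K05.

\section{Introduction}

When a decision is judged by several criteria, the outcomes are usually compared through a convex cone $K$, and one looks for a feasible point whose image under a map $F$ cannot be improved in that order. Convex preferences, which are standard in economics, give convex level sets but not a convex map. The natural hypothesis for such models is therefore that $F$ is $K$--quasiconvex.

Descent methods that need no weights fixed in advance were developed in \cite{FS,GS,GI}, and a projected gradient method with relative errors in the directions was proposed in \cite{FG13}. Its accumulation points are always stationary. Convergence of the whole sequence was obtained in \cite{FG13} for $K$--convex objectives, and by Bello Cruz, Bento, Bouza Allende and Costa \cite[Theorem 4.1]{BBBC} for $K$--quasiconvex ones. Related results are in \cite{BLM,BCOS}; see also \cite{BB} for variable orders, \cite{WWL} for Riemannian manifolds and \cite{AFP} for scalar problems with inexact projections. The theorems of \cite{FG13,BBBC,BCOS} assume that the directions are \emph{scalarization compatible}: each one is the exact projected gradient direction of some scalarization of $F$. So the weights may be inexact, but the gradients and the projection may not. For a single objective, no error at all is allowed. General relative errors are usually handled through a Kurdyka--\L{}ojasiewicz inequality \cite{ABS}, which does not follow from quasiconvexity.

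In this paper we keep the method unchanged and prove three results.
\begin{itemize}
\item The theorem of \cite{BBBC} holds, for the same class of problems, if the scalarized subproblems are solved with nonincreasing relative errors $\sigma_k$ such that $\sum_k\sigma_k^{3/4}/\sqrt{k+1}<\infty$ (Theorem \ref{thmA}). This allows $\sigma_k\sim k^{-p}$ for every $p>2/3$, so the errors need not be summable.
\item No compatibility is needed if the sequence has a regular accumulation point, and then the sequence even has finite length (Theorem \ref{thmB}). In a multiobjective $\CC^1$ problem, every point at which no single objective has zero gradient is regular. If $F$ is $K$--convex or has a locally Lipschitz Jacobian, all points are regular.
\item Both results are sharp (Theorem \ref{thmC}). Convergence can fail whenever the above series diverges. With a fixed relative error, it can fail for every modulus of continuity of the Jacobian weaker than the Lipschitz one.
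\end{itemize}

Section \ref{sec2} fixes the notation and provides the tools, including a length estimate for nested convex sets. Section \ref{sec3} recalls the method. The three theorems are proved in Section \ref{sec4}, and Section \ref{sec5} discusses what remains open.

\section{Basic definitions and preliminary results}\label{sec2}

Throughout, $K\subset\RR^m$ is a closed, convex and pointed cone with nonempty interior, and $u\preceq_K w$ means $w-u\in K$. We fix a compact set $G$ of unit vectors whose convex conic hull is $K^\star:=\{\omega:\la\omega,y\ra\ge0\text{ for all }y\in K\}$, and we put $\varphi(y):=\max_{\omega\in G}\la\omega,y\ra$. Given a $\CC^1$ map $F:\RR^n\to\RR^m$ with Jacobian $J_F$, and a nonempty closed convex set $C\subset\RR^n$, the problem is
\[
\min_K F(x),\quad\text{s.t. }x\in C.
\]
A point $x\in C$ is \emph{stationary} if $J_F(x)(C-x)$ does not meet $-\operatorname{int}(K)$. For a fixed $\beta>0$ and $\omega\in\conv(G)$, let
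\[
h_x(v):=\beta\varphi(J_F(x)v)+\tfrac12\|v\|^2,\qquad
h_x^\omega(v):=\beta\la\omega,J_F(x)v\ra+\tfrac12\|v\|^2 .
\]
Write $v(x)$ for the minimizer of $h_x$ on $C-x$, and $\theta(x):=h_x(v(x))\le0$. The function $\theta$ is continuous on $C$ and vanishes exactly at the stationary points; see \cite[Proposition 3]{GI} and \cite[Proposition 3.4]{FG11}. If $h$ is $h_x$ or $h_x^\omega$, and $w$ minimizes $h$ on $C-x$, strong convexity gives
\begin{equation}\label{strong}
h(y)\ge h(w)+\tfrac12\|y-w\|^2\qquad(y\in C-x).
\end{equation}

\begin{dfn}
Let $x\in C$ and $\sigma\in[0,1)$. A vector $v\in C-x$ is $\sigma$--approximate at $x$ if $h_x(v)\le(1-\sigma)\theta(x)$. It is $\sigma$--compatible at $x$ if, for some $\omega\in\conv(G)$,
\[
h_x^\omega(v)\le\min_{w\in C-x}h_x^\omega(w)+\sigma|\theta(x)|.
\]
\end{dfn}

The first notion is that of \cite{FG13}. The $0$--compatible directions are the projections $P_{C-x}(-\beta J_F(x)^T\omega)$, that is, the scalarization compatible directions of \cite{FG13,BBBC}.

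\begin{lem}\label{appcomp}
Every $\sigma$--approximate direction is $\sigma$--compatible.
\end{lem}
\begin{proof}
The optimality condition for $v(x)$ provides $\omega\in\conv(G)$ such that $v(x)$ minimizes $h_x^\omega$ on $C-x$ and $h_x^\omega(v(x))=\theta(x)$. Now use $h_x^\omega\le h_x$.
\end{proof}

We turn to quasiconvexity. The map $F$ is \emph{$K$--quasiconvex} if all the sets $\{x\in\RR^n:F(x)\preceq_K y\}$ are convex. Differentiating along a segment, we then get
\begin{equation}\label{first}
F(y)\preceq_K F(x)\quad\Longrightarrow\quad J_F(x)(y-x)\preceq_K0 .
\end{equation}
Let $\EE$ be the closure of the set of unit extreme directions of $K^\star$. Then $\EE\subset G$, and every element of $K^\star$ is a finite nonnegative combination of elements of $\EE$. We call $f_d:=\la d,F\ra$, $d\in\EE$, the \emph{extreme components} of $F$. For $K=\RR^m_+$ they are the usual components. If $F$ is $K$--quasiconvex, then every $f_d$ is quasiconvex, by \cite[Theorem 3.1]{BBP} and passage to the limit.

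\begin{dfn}
Let $M\ge1$. We say that $F$ is $M$--regular on a set $U$ if
\begin{equation}\label{reg}
f_d(x)-f_d(y)\le M\big(\la\nabla f_d(x),x-y\ra+\|x-y\|^2\big)
\end{equation}
for all $d\in\EE$ and all $x,y\in U$ with $F(y)\preceq_K F(x)$. A point is regular if, for some $M$, the map $F$ is $M$--regular on a ball centered at it.
\end{dfn}

\begin{lem}\label{suff}
Let $F$ be $K$--quasiconvex.
\begin{itemize}
\item[i)] If $\nabla f_d(x^*)\neq0$ for all $d\in\EE$, then $x^*$ is regular.
\item[ii)] If $M\ge1$ and all the functions $f_d+M\|\cdot\|^2$ are convex on a convex set $U$, then $F$ is $M$--regular on $U$. Such an $M$ exists if $F$ is $K$--convex, or if $J_F$ is Lipschitz on $U$.
\end{itemize}
\end{lem}
\begin{proof}
The argument for (i) comes from the analysis of normalized subgradient methods; see \cite[Section 3.2]{Nes} and \cite{Kiw}. As $\EE$ is compact, there are $r,\gamma,L>0$ with $\gamma\le\|\nabla f_d\|\le L$ on the ball $B(x^*,4r)$ for all $d\in\EE$. Take $x,y\in B(x^*,r)$ with $F(y)\preceq_K F(x)$. Put $u:=\nabla f_d(x)/\|\nabla f_d(x)\|$ and $s:=\la u,x-y\ra\in[0,2r]$. For $s<s'<3r$, the point $p:=y+s'u$ satisfies $\la\nabla f_d(x),p-x\ra>0$, so $f_d(p)>f_d(x)$ by quasiconvexity. Hence $f_d(x)-f_d(y)\le Ls'$. Letting $s'\downarrow s$ gives \eqref{reg} with $M=L/\gamma$.

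Item (ii) follows from the gradient inequality, because the inner product in \eqref{reg} is nonnegative by \eqref{first}.
\end{proof}

Our last tool bounds the length of a path through nested convex sets. For $c=1$ the path consists of successive projections, and the bound is known from the theory of self-contracted curves \cite{MP,DDDL}; see \cite{ABCGL}. That theory was applied to exact gradient methods in \cite{BD}, extended to other norms in \cite{ST} and relaxed in \cite{DDD}. We need arbitrarily small $c$, so we give a full proof.

\begin{propn}\label{geom}
For every $n$ and $c\in(0,1]$ there is a constant $\Gamma(n,c)$ with the following property. Let $S_1\supset\dots\supset S_p$ be closed convex subsets of $\RR^n$. Let $z_0\in\RR^n$ and $z_i\in S_i$, $1\le i\le p$, satisfy $\dist(z_i,S_{i+1})\ge c\|z_{i+1}-z_i\|>0$ for $0\le i<p$. Then
\[
\sum_{i=0}^{p-1}\|z_{i+1}-z_i\|\le\Gamma(n,c)\dist(z_0,S_p).
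\]
\end{propn}

\begin{proof}
A \emph{chain} consists of points $z_0,\dots,z_p$ and unit vectors $u_0,\dots,u_{p-1}$, its \emph{normals}, such that $s_i:=\|z_{i+1}-z_i\|>0$ and $\la u_i,z_j-z_i\ra\ge cs_i$ for all $i<j$. The subchain $[a,b]$ has points $z_a,\dots,z_b$ and normals $u_a,\dots,u_{b-1}$. Its length and depth are
\[
\ell[a,b]:=\sum_{a\le i<b}s_i,\qquad D[a,b]:=\max_{a\le i<b}\big(\la u_i,z_i-z_a\ra+cs_i\big),
\]
both being zero if $a=b$. For the whole chain we write $\ell$ and $D$. The depth is nondecreasing in $b$, and for $a<b$ the definitions give
\begin{align}
D[a,b]&\le\max_{a\le i<b}\la u_i,z_j-z_a\ra&&(j\ge b),\label{c1}\\
\la u_i,z_j-z_a\ra&\ge-\ell[a,b]&&(a\le i<b,\ j\ge a).\label{c2}
\end{align}
In the situation of the statement, let $u_i$ point from $z_i$ to its projection onto $S_{i+1}$. Then $\la u_i,y-z_i\ra\ge cs_i$ for all $y\in S_{i+1}$. We obtain a chain with $D\le\dist(z_0,S_p)$. So it is enough to bound $\ell/D$ over all chains.

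Call a compact subset $\Omega$ of the unit sphere \emph{good} if there is $\eps>0$ such that $D\ge\eps\ell$ for every chain whose normals lie within distance $\eps$ of $\Omega$. Otherwise call it \emph{bad}. The empty set is good. Suppose that the sphere is bad. The intersection of a totally ordered family of bad sets is bad, because each of its neighborhoods contains a member of the family. By Zorn's lemma there is a minimal bad set $\Omega$. We shall show that $\Omega$ is good, a contradiction.

Let $P$ be the orthogonal projection onto $V:=\operatorname{span}\Omega$, and let $\Delta[a,b]$ be the diameter of $\{Pz_a,\dots,Pz_b\}$. An \emph{$\eps$--chain} is a chain whose normals lie within $\eps$ of $\Omega$. A subchain is \emph{$r$--full} if each point of $\Omega$ is within $r$ of one of its normals. The \emph{$r$--piece} starting at $a<p$ is $[a,b]$, where $b$ is the least index making it $r$--full, or $b=p$ if there is no such index.

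\smallskip
\noindent\emph{Step 1. For each $r>0$ there are $\eps_r,\Gamma_r>0$ such that $\ell[a,b]\le\Gamma_rD[a,b]$ for every $r$--piece of an $\eps_r$--chain.}

Take a finite $r/2$--net of $\Omega$ contained in $\Omega$. For each net point $e$, the set $\Omega_e:=\{u\in\Omega:\|u-e\|\ge r/4\}$ is good by minimality. Choose $\eps_r\le r/4$ that works for all these sets. Since $[a,b-1]$ is not $r$--full, its normals are all farther than $r/2$ from some net point $e$, and hence within $\eps_r$ of $\Omega_e$. Thus $\ell[a,b-1]\le D[a,b]/\eps_r$. The last step satisfies $cs_{b-1}\le D[a,b]+\ell[a,b-1]$, and the claim follows.

\smallskip
\noindent\emph{Step 2. For each $\Lambda>0$ there is $\eta>0$ such that every $\eta$--chain with $\ell\le\Lambda\Delta$ has $D\ge\eta\ell$.}

Given $r\in(0,1)$, choose $r'\in(0,r]$ with $4r'\Gamma_r\le r$. Then choose $0<\eta\le\min\{r',\eps_r,\eps_{r'}\}$ with $\eta\Gamma_{r'}\le r'$. Consider an $\eta$--chain with $D<\eta\ell$, scaled so that $\ell=1$. The $r'$--piece starting at $0$ has length at most $r'<1$, so it is $r'$--full. By \eqref{c2},
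\[
\la u,z_j-z_0\ra\ge-2r'\qquad(u\in\Omega,\ 0\le j\le p).
\]
Consequently $\la u_i,z_j-z_0\ra\ge-3r'$ for all $i,j$, and $D[j,p]\le D+3r'\le4r'$ for all $j$. By Step 1, every $r$--piece has length at most $r$.

Suppose that the $r$--piece starting at $j$ is $r$--full. Given $u\in\Omega$, this piece has a normal $u_i$ within $r$ of $u$. Since $\la u_i,z_i-z_0\ra\le D\le r$, we get $\la u,z_j-z_0\ra\le3r$. These indices $j$ form a nonempty initial segment $\{0,\dots,j^*\}$. Moreover $\ell[j^*,p]\le2r$, because $s_{j^*}\le r$ and $[j^*+1,p]$ is an $r$--piece or a single point. Therefore $|\la u,z_j-z_0\ra|\le5r$ for all $u\in\Omega$ and all $j$. As $\Omega$ spans $V$, this forces $\Delta<1/\Lambda$ if $r$ was chosen small enough in terms of $\Omega$ and $\Lambda$.

\smallskip
\noindent\emph{Step 3. Comparison with a monotone sequence.}

Choose a basis $e_1,\dots,e_d\in\Omega$ of $V$. The vectors $w_\nu:=e_\nu+e_1+\dots+e_d$, $1\le\nu\le d$, also form a basis. By continuity there is $r_0>0$ such that, for any $r_0$--full subchain, each $w_\nu$ is a combination of $d$ of its projected normals $Pu_i$ with coefficients in $[0,3]$. From now on, ``full'' and ``piece'' refer to $r_0$. The symbol $\lesssim$ hides constants that depend on $n$, $c$, $\Omega$ and these choices, but not on $\eps$ or on the chain.

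Given an $\eps$--chain with $\eps\le\eps_{r_0}$, define $y_i\in\RR^{d+1}$ by
\[
y_i^0:=\eps\ell[0,i],\qquad y_i^\nu:=\la w_\nu,z_i\ra+3d\,\eps\ell[0,i]\quad(1\le\nu\le d).
\]
For $i\le j$, the quantities $\|y_j-y_i\|_1$ and $\|P(z_j-z_i)\|+\eps\ell[i,j]$ are comparable. Since $\|u_i-Pu_i\|\le\eps$, inequality \eqref{c1} gives
\begin{equation}\label{c3}
D[a,b]\lesssim\|y_j-y_a\|_1\qquad(j\ge b).
\end{equation}
Let $m_i$ be the coordinatewise minimum of $y_i,\dots,y_p$, and let $g_i:=\|y_i-m_i\|_1$. Each coordinate of $m_i$ is nondecreasing in $i$, and $g_p=0$. By \eqref{c2}, we have $\la Pu_i,z_j-z_a\ra\ge-\ell[a,b]-\eps\ell[a,j]$ for $a\le i<b$ and $j\ge a$. If $[a,b]$ is full, it follows that $y_j^\nu-y_a^\nu\ge-3d\,\ell[a,b]$ for $j\ge a$. Thus
\begin{equation}\label{c4}
g_a\le3d^2\ell[a,b]\qquad\text{whenever }[a,b]\text{ is full}.
\end{equation}

\smallskip
\noindent\emph{Step 4. Conclusion.}

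Starting from $0$, split the chain into consecutive segments $[i,j]$, where $j$ is the first index after $i$ with $g_j\le\|m_j-m_i\|_1$. Fix one segment. For $i\le a<j$ we have $\|m_a-m_i\|_1\le g_a$, hence $\|y_a-m_i\|_1\le2g_a$.

Regard the segment as a chain and cut it into consecutive pieces. All of them are full, except possibly the last. Consider the full pieces $[a,b]$ whose length lies in a given interval $(s/2,s]$. By \eqref{c4}, their initial points $y_a$ are at distance $\lesssim s$ from $m_i$. By Step 1 and \eqref{c3}, the mutual distances of these points are $\gtrsim s$. A comparison of volumes bounds the number of such pieces by a constant. Summing over dyadic values of $s$, we see that $\ell[i,j]$ is at most a constant times the length of the longest piece. Using Step 1 and \eqref{c3} again,
\[
\ell[i,j]\lesssim\Delta[i,j]+\eps\ell[i,j].
\]
For small $\eps$ the last term is absorbed, and Step 2 applies with a fixed $\Lambda$. Together with \eqref{c3}, it gives
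\[
\ell[i,j]\lesssim D[i,j]\lesssim\|y_j-y_i\|_1\le g_i+\|m_j-m_i\|_1+g_j .
\]
We add these inequalities over all segments. The stopping rule and the monotonicity of $(m_i)$ yield
\[
\ell\lesssim g_0+3\|m_p-m_0\|_1\lesssim\Delta+\eps\ell .
\]
For small $\eps$ we absorb the last term and apply Step 2 once more, obtaining $\ell\lesssim D$ for all $\eps$--chains. So $\Omega$ is good.
\end{proof}

\section{The inexact projected gradient algorithm}\label{sec3}

We recall the method of \cite{FG13} in the form studied in \cite{BBBC}. Its parameters are $\beta>0$, $\delta\in(0,1)$, $\tau>1$ and $\sigma\in[0,1)$.

\medskip
\noindent{\bf Initialization:} Choose $x^0\in C$.

\smallskip
\noindent{\bf Iterative step:} Find a $\sigma$--approximate direction $v^k$ at $x^k$, and stop if $h_{x^k}(v^k)=0$. Otherwise let $t_k$ be the largest $t\in\{1,\tau^{-1},\tau^{-2},\dots\}$ such that
\begin{equation}\label{armijo}
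F(x^k+tv^k)\preceq_K F(x^k)+\delta tJ_F(x^k)v^k,
\end{equation}
and put $x^{k+1}:=x^k+t_kv^k$.

\begin{propn}[\cite{FG13}; see also {\cite[Propositions 3.1, 4.1 and 4.2]{BBBC}}]\label{known}
The method is well defined and its iterates belong to $C$. If it stops, the last iterate is stationary. Otherwise every accumulation point of $(x^k)_{k\in\NN}$ is stationary.
\end{propn}

We therefore consider only infinite sequences, and we write
\[
a_k:=|\theta(x^k)|^{1/2}>0,\qquad E(k,l):=\sum_{k\le j<l}t_ja_j^2,\qquad b:=\frac{\delta(1-\sigma)}{\beta},
\]
\[
L_k:=\{x\in C:F(x)\preceq_K F(x^k)\},\qquad T:=\bigcap_{k}L_k .
\]
The following estimates are essentially those of \cite{GS,FG13}.

\begin{lem}\label{basic}
For all $k$ and all $\omega\in\conv(G)$:
\begin{itemize}
\item[i)] $\|v(x^k)\|\le 3a_k$, $\|v^k\|\le3a_k$ and $\beta\la\omega,J_F(x^k)v^k\ra\le-(1-\sigma)a_k^2$;
\item[ii)] $\la\omega,F(x^k)-F(x^{k+1})\ra\ge\delta t_k|\la\omega,J_F(x^k)v^k\ra|\ge b\,t_ka_k^2$.
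\end{itemize}
The sets $L_k$ are nested, and $T$ contains every accumulation point. If $T\ne\emptyset$, then $\sum_k\|F(x^k)-F(x^{k+1})\|<\infty$ and $E(0,\infty)<\infty$.
\end{lem}
\begin{proof}
Inequality \eqref{strong} with $y=0$ and $y=v^k$ gives $\|v(x^k)\|^2\le2a_k^2$ and $\|v^k-v(x^k)\|^2\le2\sigma a_k^2$. The last inequality in (i) follows from $h_{x^k}(v^k)\le-(1-\sigma)a_k^2$, and (ii) follows from \eqref{armijo}. Hence the closed sets $L_k$ are nested, and each contains a tail of the sequence. Since $K$ is pointed, there is $\bar\omega$ with $\la\bar\omega,y\ra\ge\|y\|$ on $K$. For $z\in T$ we obtain $\sum_k\|F(x^k)-F(x^{k+1})\|\le\la\bar\omega,F(x^0)-F(z)\ra$. By (ii), $E(0,\infty)$ is then finite as well.
\end{proof}

\section{Convergence analysis}\label{sec4}

In this section $F$ is always $K$--quasiconvex.

\subsection{Approximately compatible directions}

Consider the following hypotheses.

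\medskip
\noindent{\bf Assumption 1.} $T\neq\emptyset$.

\smallskip
\noindent{\bf Assumption 2.} Each $v^k$ is $\sigma_k$--compatible at $x^k$, where $(\sigma_k)_{k\in\NN}\subset[0,\sigma]$ is nonincreasing and
\begin{equation}\label{series}
\sum_{k=0}^\infty\frac{\sigma_k^{3/4}}{\sqrt{k+1}}<\infty .
\end{equation}

The hypotheses of \cite[Theorem 4.1]{BBBC} are exactly the case $\sigma_k\equiv0$. By Lemma \ref{appcomp}, Assumption 2 also holds if the $v^k$ are arbitrary $\sigma_k$--approximate directions, with $(\sigma_k)$ as above.

We start by refining the quasi-Fej\'er estimate of \cite{BBBC}. The refinement is a negative term, produced by a ball inscribed in the level set as in \cite{Kiw}. It cancels the error whenever the remaining decrease $E(k,\infty)$ is large compared with $\sqrt{\sigma_k}$.

\begin{lem}\label{fejer}
Let Assumptions 1 and 2 hold, let $z\in T$ and put $R_k:=\|x^k-z\|$. There are $c>0$ and a summable sequence $\gamma_k\ge0$ such that
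\[
R_{k+1}^2\le R_k^2+\gamma_k+2t_ka_k\big(\sqrt{2\sigma_k}\,R_k-cE(k,\infty)\big)\qquad(k\in\NN).
\]
\end{lem}
\begin{proof}
Let $\omega^k$ be the weight given by $\sigma_k$--compatibility. Put $g:=J_F(x^k)^T\omega^k$ and $y:=z-x^k$. By Lemma \ref{basic}(ii), $\la\omega,F(x^k)-F(z)\ra\ge bE(k,\infty)$ for all $\omega\in G$. The map $F$ is Lipschitz near $z$, and $E(k,\infty)\le E(0,\infty)<\infty$. So there is $c_1>0$, independent of $k$, such that $F(z+u)\preceq_K F(x^k)$ for all $u\in\RR^n$ with $\|u\|\le c_1E(k,\infty)$. By \eqref{first}, $\la g,y\ra\le-c_1E(k,\infty)\|g\|$. Lemma \ref{basic}(i) gives $3\beta\|g\|\ge(1-\sigma)a_k$. Hence, with $c:=c_1(1-\sigma)/3$,
\begin{equation}\label{gain}
-\beta\la g,y\ra\ge c\,a_kE(k,\infty).
\end{equation}

Let $h:=h_{x^k}^{\omega^k}$, and let $w$ minimize $h$ on $C-x^k$. Then $h(w)\ge h(v^k)-\sigma_ka_k^2$, and $\|v^k-w\|\le\sqrt{2\sigma_k}\,a_k$ by \eqref{strong}. A second use of \eqref{strong} gives
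\[
h(y)\ge h(v^k)-\sigma_ka_k^2+\tfrac12\|y-v^k\|^2-\sqrt{2\sigma_k}\,a_k\|y-v^k\| .
\]
Expanding the squares and using $\|y-v^k\|\le R_k+3a_k$, we obtain
\[
\la y,v^k\ra\ge-\beta\la g,y\ra+\beta\la g,v^k\ra+\|v^k\|^2-6a_k^2-\sqrt{2\sigma_k}\,a_kR_k .
\]
We substitute this and \eqref{gain} in $R_{k+1}^2=R_k^2-2t_k\la y,v^k\ra+t_k^2\|v^k\|^2$. The inequality follows with
\[
\gamma_k:=2\beta t_k|\la\omega^k,J_F(x^k)v^k\ra|+12t_ka_k^2 .
\]
By Lemma \ref{basic}, $\gamma_k$ is at most a constant times $\|F(x^k)-F(x^{k+1})\|$, so it is summable.
\end{proof}

\begin{thm}\label{thmA}
Let $F$ be $K$--quasiconvex and of class $\CC^1$. Under Assumptions 1 and 2, the sequence $(x^k)_{k\in\NN}$ converges to a stationary point.
\end{thm}
\begin{proof}
Fix $z\in T$ and keep the notation of Lemma \ref{fejer}. We claim that there is a constant $A$ such that
\begin{equation}\label{claim}
\sum_{k=0}^\infty t_ka_k\big(\sqrt{2\sigma_k}\,R-cE(k,\infty)\big)_+\le AR^{3/2}\qquad\text{for all }R\ge0 .
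\end{equation}
Fix $j\ge0$ and put $s_j:=\sigma_{2^j-1}$. Let $I$ be the set of indices $k\in[2^j-1,2^{j+1}-1)$ whose term in \eqref{claim} is positive. If $I\ne\emptyset$, then
\[
\sum_{k\in I}t_k^2a_k^2\le E(\min I,\infty)\le\sqrt{2s_j}\,R/c .
\]
By the Cauchy--Schwarz inequality, the contribution of $I$ to \eqref{claim} is at most
\[
\sqrt{2s_j}\,R\sum_{k\in I}t_ka_k\le c^{-1/2}\,2^{j/2}(2s_j)^{3/4}R^{3/2}.
\]
Cauchy's condensation test applied to \eqref{series} gives $\sum_j2^{j/2}s_j^{3/4}<\infty$. This proves \eqref{claim}.

For $\bar R_N:=\max_{k\le N}R_k$, Lemma \ref{fejer} and \eqref{claim} give
\[
\bar R_N^2\le R_0^2+\sum_k\gamma_k+2A\bar R_N^{3/2}.
\]
Hence $(x^k)$ is bounded. Taking $R=\sup_kR_k$ in \eqref{claim}, we see that $\sum_k(R_{k+1}^2-R_k^2)_+<\infty$. Thus $\|x^k-z\|$ converges for every $z\in T$. Now let $z$ be an accumulation point. It belongs to $T$, so $\|x^k-z\|\to0$, and it is stationary by Proposition \ref{known}.
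\end{proof}

\subsection{Arbitrary approximate directions}

We now drop Assumption 2. Proposition \ref{geom} cannot be applied to single iterations: near the boundary of $C$, a step may be much longer than the distance to the next level set. The next lemma deals with this by grouping the iterations.

\begin{lem}\label{length}
Let $F$ be $M$--regular on a closed convex set $U$ that contains $x^{k_0},\dots,x^N$. Then
\[
\sum_{k=k_0}^{N-1}t_ka_k\le\Gamma\big(a_{k_0}+\dist(x^{k_0},L_N\cap U)\big),
\]
where $\Gamma$ depends only on $n$, $M$, $\beta$, $\delta$ and $\sigma$.
\end{lem}
\begin{proof}
Put $r(k,l):=\dist(x^k,L_l\cap U)$ and $B:=M(\beta+1)/(\delta(1-\sigma))\ge1$. We first show that
\begin{equation}\label{energy}
E(k,l)\le B\big(a_k+r(k,l)\big)^2\qquad(k_0\le k<l\le N).
\end{equation}
Let $y\in L_l\cap U$ and $\xi:=bE(k,l)/M-\|y-x^k\|^2$. By Lemma \ref{basic}(ii) and \eqref{reg}, $\la d,J_F(x^k)(y-x^k)\ra\le-\xi$ for all $d\in\EE$. Each $\omega\in G$ is a nonnegative combination of elements of $\EE$, and the coefficients add up to at least one because all these vectors have norm one. So, if $\xi>0$, then $\varphi(J_F(x^k)(y-x^k))\le-\xi$. Since $h_{x^k}(y-x^k)\ge-a_k^2$, we get $\beta\xi\le a_k^2+\frac12\|y-x^k\|^2$. This also holds if $\xi\le0$, and it implies \eqref{energy}.

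Next we divide the indices into blocks $[k_i,k_{i+1})$. Given $k_i<N$, let $k_{i+1}$ be the first $l>k_i$ such that $l=N$ or $a_l\le\frac14(a_{k_i}+r(k_i,l))$. Write $\alpha_i:=a_{k_i}$ and $r_i:=r(k_i,k_{i+1})$. For $j$ in the $i$th block, \eqref{energy} and the stopping rule give $E(k_i,j)\le16Ba_j^2$. Hence $E(k_i,j+1)\le17Ba_j^2$, and
\[
t_ja_j=\frac{E(k_i,j+1)-E(k_i,j)}{a_j}\le2\sqrt{17B}\Big(\sqrt{E(k_i,j+1)}-\sqrt{E(k_i,j)}\Big).
\]
Call the sum of $t_ja_j$ over a set of indices its \emph{weight}. Telescoping and using \eqref{energy}, we find that the $i$th block has weight at most $9B(\alpha_i+r_i)$.

Say that this block is \emph{long} if $r_i\ge\alpha_i$, and \emph{short} otherwise. Unless it is the last block, $\alpha_{i+1}\le r_i/2$ in the first case and $\alpha_{i+1}\le\alpha_i/2$ in the second. A run of short blocks beginning with the $i$th one therefore has weight at most $36B\alpha_i$. In particular, the short blocks that precede all long blocks have total weight at most $36Ba_{k_0}$. If there is no long block, we are done. Otherwise, join each long block $i$ with the run of short blocks that follows it. The resulting group has weight at most $36Br_i$.

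Let $l_0<\dots<l_{p-1}$ be the first indices of the groups, and let $l_p:=N$. Put $z_\nu:=x^{l_\nu}$ and $S_\nu:=L_{l_\nu}\cap U$. These sets are closed, convex and nested, and $z_\nu\in S_\nu$. If group $\nu$ begins with block $i$, then Lemma \ref{basic}(i) gives
\[
0<r_i\le\dist(z_\nu,S_{\nu+1})\le\|z_{\nu+1}-z_\nu\|\le108Br_i .
\]
By Proposition \ref{geom}, the total weight of the groups is at most
\[
36B\,\Gamma\big(n,1/(108B)\big)\dist(z_0,S_p).
\]
Since $\|z_0-x^{k_0}\|\le108Ba_{k_0}$, the lemma follows.
\end{proof}

\begin{thm}\label{thmB}
Let $F$ be $K$--quasiconvex and of class $\CC^1$, let $\sigma\in[0,1)$, and let the $v^k$ be arbitrary $\sigma$--approximate directions.
\begin{itemize}
\item[i)] If $(x^k)_{k\in\NN}$ has a regular accumulation point $x^*$, then it converges to the stationary point $x^*$, and
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le3\sum_{k=0}^\infty t_ka_k<\infty .
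\]
\item[ii)] If Assumption 1 holds and $F$ is $M$--regular on $L_0$, then the sequence converges to a stationary point and, with $\Gamma$ as in Lemma \ref{length},
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le3\Gamma\big(|\theta(x^0)|^{1/2}+\dist(x^0,T)\big).
\]
\end{itemize}
\end{thm}
\begin{proof}
(i) Let $F$ be $M$--regular on the closed ball $U$ with center $x^*$ and radius $r>0$. We know that $x^*\in T$, that $\theta(x^*)=0$, and that $t_ka_k\le(t_ka_k^2)^{1/2}\to0$. As $\theta$ is continuous, there is $k_0$ such that $3t_ka_k\le r/2$ for all $k\ge k_0$ and
\[
\|x^{k_0}-x^*\|+3\Gamma\big(a_{k_0}+\|x^{k_0}-x^*\|\big)\le r/2 .
\]
Suppose that $x^{k_0},\dots,x^N\in U$. Since $x^*\in L_N\cap U$, Lemmas \ref{length} and \ref{basic}(i) give $\|x^N-x^*\|\le r/2$, and so $x^{N+1}\in U$. By induction, Lemma \ref{length} applies for every $N$, whence $\sum_kt_ka_k<\infty$. The sequence has finite length, so it converges to its accumulation point.

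(ii) Apply Lemma \ref{length} with $U=L_0$ and $k_0=0$, use $T\subset L_N$, and let $N\to\infty$. The limit is stationary by Proposition \ref{known}.
\end{proof}

By Lemma \ref{suff}, item (ii) covers every $K$--convex $\CC^1$ map, which is the setting of \cite{FG13}. It also covers every $K$--quasiconvex map whose Jacobian is Lipschitz on $L_0$. Item (i) shows that a bounded sequence can fail to converge only if, at each of its accumulation points, some extreme component has zero gradient and $J_F$ is not locally Lipschitz.

Finite length also gives a rate. Without quasiconvexity, the corresponding multiobjective bound in \cite{PG} is $O(N^{-\alpha/(1+\alpha)})$.

\begin{cor}
In Theorem \ref{thmB}(i), suppose that $J_F$ is H\"older continuous near $x^*$ with exponent $\alpha\in(0,1]$. Then $\min_{k\le N}\|v(x^k)\|=o(N^{-\alpha})$.
\end{cor}
\begin{proof}
We have $x^k\to x^*$ and $a_k\to0$. So there is $H>0$ such that, for large $k$, all $\omega\in G$ and all $t\in(0,1]$,
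\[
\la\omega,F(x^k+tv^k)-F(x^k)\ra\le t\la\omega,J_F(x^k)v^k\ra+H(ta_k)^{1+\alpha}.
\]
By Lemma \ref{basic}(i), \eqref{armijo} holds as soon as $\beta Ht^\alpha\le(1-\delta)(1-\sigma)a_k^{1-\alpha}$. Hence $t_k\ge c\,a_k^{(1-\alpha)/\alpha}$ for some $c>0$ and all large $k$. It follows that $\sum_ka_k^{1/\alpha}<\infty$, so $N\min_{k\le N}a_k^{1/\alpha}\to0$. Finally, $\|v(x^k)\|\le3a_k$.
\end{proof}

\subsection{Sharpness}

The examples are scalar and unconstrained: $m=1$, $K=\RR_+$ and $C=\RR^3$. In this case $v$ is $\sigma$--approximate for $f$ at $x$ if and only if
\begin{equation}\label{scalar}
\|v+\beta\nabla f(x)\|\le\sqrt\sigma\,\|\beta\nabla f(x)\| .
\end{equation}
The iterates will bounce across a narrow valley while the errors move them in a third direction. The next lemma turns such a path into a run of the method, for any values of $\beta$, $\delta$ and $\tau$.

\begin{lem}\label{realize}
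Let $q:\RR^3\to\RR$ be quasiconvex, locally Lipschitz and of class $\CC^1$ on $\{q>0\}$, with $\{q\le0\}\ne\emptyset$. Let $(x^k)$ be such that $\lambda_k:=q(x^k)$ decreases strictly to $0$ and $\inf_k\|\nabla q(x^k)\|>0$. Put $v^k:=x^{k+1}-x^k$. Suppose that $\|v^k\|^2=o(\lambda_k-\lambda_{k+1})$, and that the angle between $v^k$ and $-\nabla q(x^k)$ is at most $\sqrt{\sigma_k}$, where $\sigma_k\le\sigma$. Then there is a quasiconvex $\CC^1$ function $f=\psi\circ q$ that attains its minimum and for which $(x^k)$ is generated by the method, with $\sigma_k$--approximate directions $v^k$ and $t_k=1$.
\end{lem}
\begin{proof}
The numbers
\[
p_k:=\frac{\|v^k\|}{\beta\|\nabla q(x^k)\|},\qquad H_k:=\frac{2\|v^k\|^2}{\beta(\lambda_k-\lambda_{k+1})}
\]
tend to zero. Let $\pi_0$ be the continuous function with $\pi_0(\lambda_k)=p_k$ that is affine on each $[\lambda_{k+1},\lambda_k]$, zero on $(-\infty,0]$ and constant on $[\lambda_0,\infty)$. Let $\pi_1$ vanish outside $(0,\lambda_0)$ and be, on each $[\lambda_{k+1},\lambda_k]$, the symmetric tent of height $H_k$ vanishing at the endpoints. Put $\psi(\lambda):=\int_0^\lambda(\pi_0+\pi_1)$.

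The function $\psi$ is nondecreasing and $\CC^1$, with $\psi'(0)=0$. As $q$ is locally Lipschitz, $f:=\psi\circ q$ is $\CC^1$, with zero gradient on $\{q\le0\}$. It is quasiconvex, and it is minimal on $\{q\le0\}$. Since $\|\beta\nabla f(x^k)\|=\|v^k\|$, the bound on the angle gives \eqref{scalar} with $\sigma_k$ in place of $\sigma$. The $k$th tent has area $\|v^k\|^2/\beta$, so
\[
f(x^k)-f(x^{k+1})\ge\|v^k\|^2/\beta\ge|\la\nabla f(x^k),v^k\ra| .
\]
Hence $t=1$ satisfies \eqref{armijo}.
\end{proof}

\begin{thm}\label{thmC}
Fix $\beta>0$, $\delta\in(0,1)$, $\tau>1$ and $\sigma\in(0,1)$.
\begin{itemize}
\item[i)] Let $\mu:\RR_+\to\RR_+$ be continuous, concave and nondecreasing, with $\mu(0)=0$ and $\mu(r)/r\to\infty$ as $r\downarrow0$. There is a quasiconvex $f:\RR^3\to\RR$, with $\|\nabla f(x)-\nabla f(x')\|\le A\mu(\|x-x'\|)$ for some $A$ and all $x,x'$, for which the method can generate a bounded sequence whose accumulation points fill a segment.
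\item[ii)] Let $(\sigma_k)_{k\in\NN}\subset[0,\sigma]$ be any nonincreasing sequence for which \eqref{series} fails. There is a quasiconvex $\CC^1$ function $f:\RR^3\to\RR$ for which the method can generate a nonconvergent sequence with $\sigma_k$--approximate, hence $\sigma_k$--compatible, directions.
\end{itemize}
In both cases $f$ attains its minimum, so Assumption 1 holds.
\end{thm}

\begin{proof}
(i) For $0<y<1$, let $e(y):=\sup\{r\in(0,1]:\mu(r)\ge r/y^2\}$. This is a positive nondecreasing function. Extend it by zero outside $(0,1)$, and put $\eps(y):=\int_0^y\int_0^se(t)\,dt\,ds$. Then $\eps$ is convex, vanishes for $y\le0$ and is positive for $y>0$. Its derivative is $1$--Lipschitz, and $0\le\eps'(y)\le\min\{|y|,1\}$. Since $\eps(y)<e(y)$ on $(0,1)$ and $\mu(r)/r$ is nonincreasing,
\begin{equation}\label{flat}
r/y^2\le\mu(r)\qquad(0<y<1,\ 0<r\le\eps(y)).
\end{equation}
With $\kappa:=\sqrt\sigma/4$, define the convex Lipschitz functions
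\[
\rho(x):=\sqrt{x_1^2+\eps(x_2)^2},\qquad q(x):=\rho(x)+\kappa x_2 .
\]
On $\{q>0\}$ we have $\rho>0$, so $q$ is $\CC^1$ there.

Let $y_0:=\kappa$, $\eps_k:=\eps(y_k)$, $r_k:=y_k\eps_k$ and $y_{k+1}:=y_k-r_k$. The $y_k$ are positive and decrease to $0$. As $y_{k+1}=y_k(1-\eps_k)$, this implies $\sum_k\eps_k=\infty$. Put
\[
x^k:=\big((-1)^k\eps_k,\ y_k,\ \zeta_k\big),\qquad\zeta_0:=0,\quad\zeta_{k+1}:=\zeta_k\pm\kappa\eps_k .
\]
Choose the signs so that $\zeta_k$ increases until it exceeds $1$, then decreases until it is negative, and so on. The set of accumulation points of $(x^k)$ is $\{(0,0)\}\times[0,1]$.

We check the hypotheses of Lemma \ref{realize} with $\sigma_k=\sigma$. We have
\[
\lambda_k=\sqrt2\,\eps_k+\kappa y_k,\qquad\nabla q(x^k)=\tfrac1{\sqrt2}\big((-1)^k,\ \eps'(y_k)+\sqrt2\,\kappa,\ 0\big).
\]
The vectors $\nabla q(x^k)$ and $-v^k$ make angles of at most $(1+\sqrt2)\kappa$ and $\sqrt2\,\kappa$, respectively, with $((-1)^k,0,0)$. The sum of these bounds is less than $\sqrt\sigma$. Moreover, $\|v^k\|\le3\eps_k$ and $\lambda_k-\lambda_{k+1}\ge\kappa r_k$. Let $\lesssim$ now hide constants that depend only on $\beta$, $\sigma$ and $\mu$. By \eqref{flat},
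\[
H_k\lesssim\eps_k^2/r_k=r_k/y_k^2\le\mu(r_k)\to0 .
\]
So the lemma applies and provides $f=\psi\circ q$.

It remains to estimate the modulus of continuity of $\nabla f$. The concavity and monotonicity of $\mu$ give
\begin{equation}\label{conc}
\mu(r)\min\{1,s/r\}\le\mu(s)\quad(r,s>0),\qquad\text{in particular }\min\{1,s\}\lesssim\mu(s).
\end{equation}
Both $\|v^k\|$ and $\|\nabla q(x^k)\|$ change by $O(r_k)$ from $k$ to $k+1$. Hence $|p_k-p_{k+1}|\lesssim r_k$, and $\pi_0$ is bounded and Lipschitz. The $k$th tent has height $\lesssim\mu(r_k)$ and slope $\lesssim\mu(r_k)/r_k$, and it vanishes at its endpoints. Therefore \eqref{conc} yields
\begin{equation}\label{psimod}
|\psi'(\lambda)-\psi'(\lambda')|\lesssim\mu(|\lambda-\lambda'|).
\end{equation}
If $q(x)\ge\lambda_{k+1}$, then $\rho(x)\ge\eps_{k+1}\ge\eps_k/2$. Indeed, this is clear for $x_2\ge y_{k+1}$, and otherwise $\rho(x)=q(x)-\kappa x_2\ge\sqrt2\,\eps_{k+1}$. Also, $\psi'\lesssim\eps_k+\mu(r_k)\lesssim\mu(\eps_k)$ on $[\lambda_{k+1},\lambda_k]$, and for $k=0$ this bound holds on $[\lambda_1,\infty)$. Thus $\psi'(q(x))\lesssim\mu(\rho(x))$ on $\{q>0\}$.

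Let $x,x'\in\{q>0\}$ and $s:=\|x-x'\|$. The unit vector $(x_1,\eps(x_2))/\rho(x)$ changes by at most $2\min\{1,s/\rho(x)\}$ when $x$ is replaced by $x'$. Hence
\[
\|\nabla q(x)-\nabla q(x')\|\lesssim\min\{1,s/\rho(x)\}+\min\{1,s\}.
\]
Since $\psi'$ and $\nabla q$ are bounded, \eqref{psimod} and \eqref{conc} give
\[
\|\nabla f(x)-\nabla f(x')\|\lesssim\mu(s)+\mu(\rho(x))\min\{1,s/\rho(x)\}+\min\{1,s\}\lesssim\mu(s).
\]
If one of the two points lies in $\{q\le0\}$, then $\nabla f$ vanishes there and \eqref{psimod} suffices. This proves (i).

\smallskip
(ii) If $\inf_k\sigma_k>0$, apply (i) with this infimum in place of $\sigma$. So assume that $\sigma_k\to0$. We first construct a sequence $(\lambda_k)$ decreasing strictly to $0$, and a positive nonincreasing sequence $(w_k)$, such that $\eps_k:=w_k\lambda_k$ satisfies
\begin{equation}\label{seqs}
\lambda_k\le\sqrt{\sigma_k},\qquad\eps_k^2=o(\lambda_k-\lambda_{k+1}),\qquad\sum_k\lambda_k\eps_k=\infty .
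\end{equation}

For $j\ge0$, let $n_j$ be the number of indices $k$ with $2^{-j}<\sqrt{\sigma_k}\le2^{1-j}$, and let $A_j:=2^{-j}n_j$. Note that $A_0=0$. These indices contribute at most $2^{3(1-j)/2}\cdot2\sqrt{n_j}$ to \eqref{series}, so $\sum_j2^{-j}\sqrt{A_j}=\infty$. Let $J$ be the set of $j\ge1$ such that $A_j>A_i$ for all $i<j$. Every nonzero $A_j$ is at most $A_i$, where $i$ is the last element of $J$ not exceeding $j$. Hence $\sum_{j\in J}2^{-j}\sqrt{A_j}=\infty$ as well. Choose positive numbers $\eta_j\downarrow0$ with $\sum_{j\in J}\eta_j2^{-j}\sqrt{A_j}=\infty$.

Divide $\NN$ into consecutive stages, indexed by $j\in J$ in increasing order, where stage $j$ has $n_j$ elements. During stage $j$, put $w_k:=\eta_j/\sqrt{A_j}$ and let $\lambda_k$ run through the values $2^{-j}(1-i/(2n_j))$, $0\le i<n_j$. An index $k$ in this stage is smaller than $n_0+\dots+n_j$, so $\sqrt{\sigma_k}>2^{-j}\ge\lambda_k$. Furthermore,
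\[
\eps_k^2\le\frac{\eta_j^22^{-j}}{n_j}\le2\eta_j^2(\lambda_k-\lambda_{k+1}),\qquad
\sum_{k\text{ in stage }j}\lambda_k\eps_k\ge\tfrac14\eta_j2^{-j}\sqrt{A_j}.
\]
This proves \eqref{seqs}.

Let $\zeta_0:=0$ and $\zeta_{k+1}:=\zeta_k+\lambda_k\eps_k/4$, so that $\zeta_k\to\infty$. For summable coefficients $c_i>0$, the function
\[
\chi(x_2,x_3):=\sum_{i\ge1}c_i\,(1+x_2-x_3/i)_+^2
\]
is convex and $\CC^1$. It is positive for $x_2>-1$ and vanishes at $(-1,0)$. Its $i$th term and the gradient of that term vanish at $(0,\zeta_k)$ for all but finitely many $k$. We can therefore choose the $c_i$ so small that
\[
\chi(0,\zeta_k)\le\eps_k/2,\qquad\|\nabla\chi(0,\zeta_k)\|\le\lambda_k/4\qquad(k\in\NN).
\]
Take also a nondecreasing, unbounded $\CC^1$ function $W:(0,\infty)\to(0,\infty)$ with $W(\lambda_k)=w_k$ and $W'(\lambda_k)=0$. Define
\[
\rho(x):=\sqrt{x_1^2+\chi(x_2,x_3)^2},\qquad q(x):=\inf\Big\{\lambda>0:\ \frac{\rho(x)}\lambda+\frac{x_2}4\le W(\lambda)\Big\}.
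\]
The last inequality describes a convex set of points $x$ that grows with $\lambda$. Hence $q$ is quasiconvex. If $\rho(x)=0$, then $x_2\le-1$ and $q(x)=0$. If $\rho(x)>0$, then $q(x)$ is the unique positive solution of $\rho(x)=\lambda(W(\lambda)-x_2/4)$. By the implicit function theorem, $q$ is $\CC^1$ near such a point, with
\[
\nabla q=\frac{\nabla\rho+(0,q/4,0)}{W(q)-x_2/4+qW'(q)} .
\]
Near a zero of $\rho$ we have $x_2\le-1/2$, so $q\le8\rho$ and the denominator is at least $1/8$. Thus $q$ is continuous and locally Lipschitz on $\RR^3$.

Finally, put
\[
\xi_k:=\sqrt{\eps_k^2-\chi(0,\zeta_k)^2}\in\big[\tfrac{\sqrt3}2\eps_k,\eps_k\big],\qquad x^k:=\big((-1)^k\xi_k,\ 0,\ \zeta_k\big).
\]
Then $\rho(x^k)=\eps_k$, $q(x^k)=\lambda_k$ and $\|v^k\|\le3\eps_k$. The vector $w_k\nabla q(x^k)$ has first coordinate $(-1)^k\xi_k/\eps_k$, and its other two coordinates form a vector of norm at most $3\lambda_k/8$. So $\inf_k\|\nabla q(x^k)\|>0$, and each of $\nabla q(x^k)$ and $-v^k$ makes an angle of at most $\lambda_k/2$ with $((-1)^k,0,0)$. By \eqref{seqs}, Lemma \ref{realize} applies. Since $\zeta_k\to\infty$, the sequence does not converge.
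\end{proof}

\section{Final remarks}\label{sec5}

Theorems \ref{thmA} and \ref{thmC}(ii) characterize the nonincreasing tolerances by which scalarization compatibility can be relaxed over the whole class of problems treated in \cite{BBBC}. Theorems \ref{thmB} and \ref{thmC}(i) show that the need for compatibility comes only from degenerate points, and that it disappears for Lipschitz Jacobians but for no weaker modulus. The two positive results can be combined. Under Assumption 1, it is enough to impose $\sigma_k$--compatibility at the iterates outside a given compact set of regular points. Indeed, either that set is visited infinitely often and Theorem \ref{thmB}(i) applies, or Theorem \ref{thmA} applies to a tail of the sequence.

Some questions remain. The constant in Proposition \ref{geom} is obtained by contradiction, so our length bound is not explicit in $n$. Theorem \ref{thmB}(i) assumes that an accumulation point exists. We have not shown that Assumption 1 provides one when $F$ is only locally regular and the relative error is fixed. Finally, the examples extend to every $n\ge3$ by adding dummy variables, but the thresholds for $n=2$ may be different.

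\end{document}
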